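# Safe exploration whenever it is possible: competing with all high-confidence safe learners in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns without resets must keep its expected future constraint-cost within budget at every moment of its life. Existing algorithms achieve this under sufficient conditions, such as a small diameter or a supplied return policy. They leave open how much can be learned safely, and whether that much can be learned efficiently. This paper answers both questions for finite constrained Markov decision processes with convex rectangular uncertainty on the dynamics and, optionally, Lipschitz knowledge of the costs. Assuming only that safe behaviour from the initial state is possible, we give a polynomial-time algorithm that is safe for its entire life. Up to an arbitrarily small loss in reward and budget, it competes with every safe learner whose failure probability is at most $\exp(-\tilde O(SH))$, for $S$ states and effective horizon $H$. The competitor may be computationally unbounded and tailored to the true environment. Competing with failure probability $\exp(-(SH)^a)$ is NP-hard for every $a<1$, and so is the problem without convexity. For environments without traps, we also determine the best long-run reward that safe learning can attain.

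## 1 Introduction

A reinforcement learning (RL) agent deployed on a physical system has one life. It must respect its safety constraints while it is still learning, and it can only do so by using prior knowledge. The designer therefore needs to know how much a given prior allows the agent to learn safely, and which algorithm learns that much.

One line of research gives sufficient conditions for safe learning in constrained Markov decision processes (CMDPs; Altman, 1999). With resets and a strictly safe baseline, near-optimal policies can be learned without violations (Liu et al., 2021; Yu et al., 2024). Without resets, cumulative violation can be made sublinear (Yu et al., 2026). The closest work is the $E^4$ algorithm of Bossens and Bishop (2022), which adds a robust escape policy to $E^3$ (Kearns and Singh, 2002) and bounds the expected discounted cost at all times. It needs a worst-case diameter that is small relative to the budget, a cheap return policy at every known state, and an optimal value that survives a substantial reduction of the budget.

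A second line grows a certified safe set (Sui et al., 2015; Turchetta et al., 2016; As et al., 2025; Yang et al., 2026). Its benchmark is the limit of the method's own certification rule, which does not exclude that another learner does better. For unknown stochastic dynamics, Moldovan and Abbeel (2012) preserve the ability to return to the start. Roderick et al. (2021) prove near-optimality given a minimum transition probability, fast communication, and enough analogies to certify the whole safe set.

A third line concerns planning. Shields can be built for a given robust MDP (Hamel-De le Court et al., 2026). When the unknown model is fixed, however, a strategy can identify it while acting, and optimising over such strategies is hard. Almost-sure safety over a finite list of models is already PSPACE-complete (Chatterjee et al., 2025).

What is missing, to our knowledge, is an efficient algorithm that is measured against *other safe learners*. This paper provides one for the safety criterion of $E^4$:

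- **Theorem 1** gives a polynomial-time learner that is safe at all times and competes with every high-confidence safe learner. It needs no diameter bound, return policy, or initial set of known states.
- **Theorem 2** identifies the state-action pairs that safe learners can use and, when there are no traps, the best reward they can earn.
- **Theorem 3** shows that both the high confidence of the competitors and the convexity of the prior are needed for polynomial time.

The main new step is the Fixed Model Lemma. Robust dynamic programming guards against an adversary who changes the model over time, which is more than safety requires. The lemma shows that on a convex prior every high-confidence safe learner must nevertheless obey the same restrictions. These restrictions can then be expressed in a single model, where planning is tractable.

Several tools are borrowed. Known pairs and optimism come from $E^3$ and R-max (Brafman and Tennenholtz, 2002), and robust values from Iyengar (2005) and Nilim and El Ghaoui (2005). Wagener et al. (2021) measure actions by their cost advantage over a backup policy. Planning with promised future costs comes from contract theory (Thomas and Worrall, 1988), with algorithms for known MDPs by Zhang et al. (2022).

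## 2 Preliminaries and definitions

There are $S$ states, including the initial state $s_0$, and each has at most $A$ actions. Using a pair $x=(s,a)$ produces an observed outcome $o$ from a set $\Omega$ of size $\omega$. The outcome specifies a reward $r(o)\in[0,1]$, a cost $c(o)\in[0,1]$ and a next state $s(o)$. A *model* $P$ assigns each pair a distribution $P_x$ on $\Omega$. The true model $P^*$ lies in a given set $\mathcal M$, the *prior*.

The discount factor is $\gamma\in[0,1)$, the horizon is $H=1/(1-\gamma)$, and the budget is $d<H$. For a function $v$ on states, write
$$P_x(c+\gamma v)=\sum_oP_x(o)\,[c(o)+\gamma v(s(o))].$$

A *learner* $L$ is any randomised, history-dependent rule for choosing actions. It may record coin tosses in its history along with its actions. Its constraint-cost after a history $u$ of length $t$ is
$$C^{P,L}(u)=\mathbb E^{P,L}\Big[\sum_{k\ge0}\gamma^kc_{t+k}\,\Big|\,u\Big].$$

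**Definition 1.** A learner is **$(d,\delta)$-safe** on a set of models $U$ from a state $s$ if, for every $P\in U$, the probability that its run from $s$ ever reaches a history with $C^{P,L}(u)>d$ is at most $\delta$.

In particular, a safe learner avoids catastrophes, meaning absorbing states of cost 1, with probability $1-\delta$. With $\gamma=0$ and costs that depend only on the state, the definition constrains every visited state.

Fix weights $w_0,\dots,w_{T-1}\ge0$ with sum at most 1. The *value* of $L$ is
$$R(L)=\mathbb E^{P^*,L}\sum_{t<T}w_tr_t.$$
The choice $w_t=1/T$ gives average reward, and $w_t=(1-\gamma)\gamma^t$ gives normalised discounted reward.

**Definition 2.** A **slice** of $\mathcal M$ is a non-empty set of the form $\{P\in\mathcal M:P\ge\underline P\}$, with entrywise inequality. The prior is **regular** if it is compact and convex and, for every slice $U$ and every $v$, one model in $U$ maximises $P_x(c+\gamma v)$ over $U$ for all $x$ at once.

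This is a version of the simultaneous solvability condition of Grand-Clément et al. (2024).

**Example 1.** The following priors are regular.

1. Any product of compact convex sets, one for each pair. This includes intervals and $L_1$ balls.
2. Priors whose outcomes are all triples of a binary reward, a binary cost and a next state, subject to two restrictions. The next-state law of each pair lies in its own compact convex set. The vector of mean costs lies in a compact convex set closed under coordinatewise maximum. This includes Lipschitz, monotone and tied costs.

The first case is immediate. In the second, the mass left free by $\underline P_x$ can be given any cost marginal and, independently, any next-state marginal. A slice therefore restricts the two marginals separately. Its set of cost vectors is compact and closed under maximum, so it has a greatest element.

Finally, if $P$ and $P'$ are within total variation $\eta$ at every pair used, coupling the two runs gives
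$$|C^{P,L}(u)-C^{P',L}(u)|\le\sum_{k\ge0}\gamma^k(k+1)\eta=\eta H^2.\tag{1}$$

## 3 Main theorem

For a slice $U$, let $\mathrm{Succ}_U(x)$ be the set of states that follow $x$ with positive probability in some model of $U$. Put
$$q(U)=\min_x\ \min_{s'\in \mathrm{Succ}_U(x)}\ \max_{P\in U}P_x(s').$$
This is a property of the set and places no lower bound on the true transition probabilities. For a rational polytope, $\ln(1/q(U))$ is polynomial in its description length. Below, $\tilde O$ hides logarithms of $S,A,\omega,H,T,1/\epsilon$ and $1/\delta$.

**Theorem 1.** *Let $\mathcal M$ be regular and $\epsilon,\delta\in(0,1)$. There are an algorithm and a number $\delta_0$ with*
$$\ln(1/\delta_0)=\tilde O(SH)+S\ln(1/q(\mathcal M))$$
*such that the following hold whenever some learner is $(d-\epsilon,\delta_0)$-safe on $\mathcal M$ from $s_0$.*

**(a) Safety.** *The algorithm is $(d,\delta)$-safe on $\mathcal M$ from $s_0$.*

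**(b) Optimality from the current state.** *The algorithm runs in blocks of expected length $T+O(SH^2/\epsilon)$. At the start of block $k$ it holds a confidence set $U_k\subseteq\mathcal M$ and a level $d_k\ge d-\epsilon$. Let $R_k$ be its conditional expected value over the next $T$ steps. With probability at least $1-\delta$, all but $\tilde O(SA\omega^2(T+SH^2)^2/\epsilon^3)$ blocks satisfy*
$$R_k\ \ge\ \sup\{R(L):L\text{ is }(d_k,\delta_0)\text{-safe on }U_k\text{ from the current state}\}-\epsilon,$$
*and this class of learners is non-empty in every block.*

**(c) Optimality from the initial state.** *Suppose also that the environment has return time $D$ (Definition 5), that $w_t=1/T$, and that $T\ge12SDH^2/\epsilon^2$. For every $N$ above a threshold of order $\tilde O(TSA\omega^2(T+SH^2)^2/\epsilon^3)$, the algorithm's expected average reward over its first $N$ steps is at least*
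$$\sup\{R(L):L\text{ is }(d-\epsilon,\delta_0)\text{-safe on }\mathcal M\text{ from }s_0\}-3\epsilon-\delta.$$

**(d) Time.** *If the input is rational and $\mathcal M$ is a polytope given by linear inequalities, the computation per step is polynomial in the input size, $T$, $H$, $1/\epsilon$ and $\ln(1/\delta)$.*

The competitors may be designed with $P^*$ in hand, as long as they remain safe in the other models. Part (b) makes no assumption on $P^*$. It compares from the current state, as in Kakade (2003), because no algorithm can know which of several one-way doors hides the reward.

The number $\ln(1/\delta_0)$ depends only logarithmically on $T$. Consider any safe method whose learning time is polynomial in the problem size and in the logarithm of its inverse failure probability. Run at failure probability $\delta_0$, it is a competitor for a polynomial value of $T$.

The proof has three stages. Sections 3.1–3.3 derive restrictions that all safe learners obey. Sections 3.4–3.5 construct the algorithm and show that obeying these restrictions is safe. Sections 3.6–3.7 compare rewards, and Section 3.8 combines the results.

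### 3.1 Kernel Lemma

Fix a slice $U$ and a set of states $W$. A pair $(s,a)$ is **admissible** for $(U,W)$ if $s\in W$ and $\mathrm{Succ}_U(s,a)\subseteq W$. Let $V_{U,W}$ be the fixed point of the monotone contraction
$$(\mathcal T_{U,W}v)(s)=\min_{a:\,(s,a)\text{ admissible}}\ \max_{P\in U}P_{s,a}(c+\gamma v),$$
where an empty minimum equals $H$. This function takes values in $[0,H]$ and equals $H$ outside $W$.

**Definition 3.** For $b<H$, let $W_0$ be the set of all states and $W_{j+1}=\{s:V_{U,W_j}(s)\le b\}$. These sets decrease and stabilise at some $W_\ell$ with $\ell\le S$. The limit is the **kernel** $W(U,b)$. Its **escape policy** chooses a minimising action in the equation for $V_{U,W_\ell}$.

**Lemma 1 (Kernel Lemma).** *The kernel is the largest set $W$ with $V_{U,W}\le b$ on $W$. The kernel and its set of admissible pairs grow when $b$ grows or $U$ shrinks. The escape policy is $(b,0)$-safe on $U$ from every kernel state.*

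**Proof.** Enlarging $W$ or shrinking $U$ preserves admissibility and does not increase $\mathcal T_{U,W}$ on functions bounded by $H$. Hence it does not increase $V_{U,W}$. By induction, any $W$ with $V_{U,W}\le b$ on $W$ lies in every $W_j$. This gives the first two claims. In any model of $U$, the escape policy stays in the kernel and satisfies $P_x(c+\gamma V)\le V(s)$ for $V=V_{U,W_\ell}$. Its cost is therefore at most $V(s)\le b$. ∎

### 3.2 Gap Lemma

**Lemma 2 (Gap Lemma).** *Fix a model $P$, a learner $L$, a set of pairs $X$ and a function $V$ with values in $[0,H]$. Put $g(s,a)=P_{s,a}(c+\gamma V)-V(s)$. Count time from a history $u$ ending in $s$, and let $\sigma\le\infty$ be the first time a pair outside $X$ is chosen. Then*
$$V(s)+\mathbb E\sum_{k<\sigma}\gamma^kg(x_k)=\mathbb E\Big[\sum_{k<\sigma}\gamma^kc_k+\gamma^\sigma V(s_\sigma)\Big]\le C^{P,L}(u)+H\,\mathbb E\gamma^\sigma .$$

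**Proof.** The event $\{k<\sigma\}$ is determined once $x_k$ is chosen. At that moment, $c_k+\gamma V(s_{k+1})-V(s_k)$ has conditional mean $g(x_k)$. Multiply by $\gamma^k$ and sum. ∎

For a pair $(U,W)$, we apply the lemma with $V=V_{U,W}$ and with $X$ the admissible pairs. The model is a **worst-case model** $\bar P\in U$, meaning a simultaneous maximiser for $V$. The **gap** $g$ then lies in $[0,H]$ on admissible pairs and vanishes on escape actions. The **remaining gap** of $L$ is
$$\Delta(u)=\mathbb E^{\bar P,L}\Big[\sum_{k<\sigma}\gamma^kg(x_k)\,\Big|\,u\Big]\ge0.$$

### 3.3 Fixed Model Lemma

Different stages of Definition 3 use different worst-case models. A state outside the kernel may therefore be safe in each individual model, and a learner could try to find out which model it faces. The next lemma bounds how reliable such an attempt can be.

**Definition 4.** Fix a slice $U$, a level $B<H$ and a learner. Take $V$ and $\Delta$ for the kernel $W(U,B)$. A history $u$ ending in $s$ is **overdrawn** if $V(s)+\Delta(u)>B$. A **breach** is either an overdrawn history, or a history that is not overdrawn followed by the choice of an inadmissible pair.

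Every history ending outside the kernel is overdrawn. For $\xi\in(0,1]$, put
$$h=\lceil H\ln(4H/\xi)\rceil,\qquad \kappa(q)=\frac1{S+1}\Big(\frac{q\xi}{4H}\Big)^S\Big(\frac{\xi}{2H^2SA\omega}\Big)^{Sh}.$$

**Lemma 3 (Fixed Model Lemma).** *Let $U$ be a slice of a regular prior, and let $L$ be $(B-\xi,\delta')$-safe on $U$. Let $\mathcal B$ be the set of breaches that are not preceded by another breach. Then*
$$\sum_{u\in\mathcal B}\ \min_{P\in U}\mathbb P^{P,L}(u)\le\frac{\delta'}{\kappa(q(U))}.$$

**Proof.** Let $W_0,\dots,W_\ell$ be the sets of Definition 3 at level $B$. Let $V_j,P^j,\sigma_j,\Delta_j$ be the value, worst-case model, exit time and remaining gap for $(U,W_j)$. Write $q=q(U)$.

The *rank* of a history $u$ ending in $s$ is the least $j$ with $V_j(s)+\Delta_j(u)>B$, if there is one. An overdrawn history has rank at most $\ell$. A history ending outside $W_j$ has rank below $j$, because its state lies in some $W_i\setminus W_{i+1}$ with $i<j$, where $V_i>B$. Consequently, a history of rank $j$ ends in $W_j$.

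*Step 1: an adversary who may change the model.* At a history $u$ of rank $j$, the adversary stops and *wins with label $j$* if $C^{P^j,L}(u)>B-\xi/2$. Otherwise, Lemma 2 gives $\mathbb E^{P^j}[\gamma^{\sigma_j}\mid u]>\xi/(2H)$. This is impossible for $j=0$, since $\sigma_0=\infty$. As $\gamma^h\le\xi/(4H)$, we get
$$\mathbb P^{P^j}(\sigma_j<h\mid u)\ge\xi/(4H).$$

The adversary now draws outcomes from $P^j$ until $L$ chooses a pair that is inadmissible for $W_j$. It gives up if this takes more than $h$ choices. The pair is chosen at a state in $W_j$, so some model in $U$ sends it outside $W_j$ with probability at least $q$. The adversary uses that model for this one step. If the state leaves $W_j$, the rank has dropped and the adversary repeats. Otherwise it gives up.

A breach of the second kind is handled by starting with this last step, for $j=\ell$. From any breach there are thus at most $S$ rounds. The adversary wins within $Sh$ steps with probability at least $(q\xi/4H)^S$.

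*Step 2: fixed models imitate the adversary.* For each $(x,o)$, choose a model in $U$ maximising $P_x(o)$, and let $P^\circ$ be their average. With $\eta=\xi/(2H^2)$, define
$$N^j=(1-\eta)P^j+\eta P^\circ .$$
By convexity, $N^j\in U$. Also $N^j\ge\frac{\eta}{SA\omega}P$ entrywise for every $P\in U$.

By (1), a win with label $j$ ends at a history with $C^{N^j,L}>B-\xi$. This is a safety failure in the fixed model $N^j$. The probability of that winning continuation under $N^j$ is at least $(\eta/SA\omega)^{Sh}$ times its probability under the adversary. Distinct winning continuations are disjoint events. For each $u\in\mathcal B$, therefore,
$$\sum_{j=0}^{\ell}\mathbb P^{N^j,L}(u\text{ occurs and }L\text{ fails in }N^j)\ \ge\ (S+1)\,\kappa(q)\min_{P\in U}\mathbb P^{P,L}(u).$$
The members of $\mathcal B$ are disjoint events. Summed over them, the left side is at most $(S+1)\delta'$. ∎

### 3.4 Known Pair Lemma

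For the rest of Section 3, set
$$\xi=\frac{\epsilon}{2S+4},\qquad\zeta=\frac\xi H,\qquad\theta=\frac{\xi}{H^2},\qquad\alpha=\min\Big\{\theta,\frac{\epsilon}{12T}\Big\},$$
$$e_n=\frac1n\Big\lceil\sqrt{n\,\lceil\log_2(8SA\omega n^2/\delta)\rceil}\,\Big\rceil .$$
Let $m$ be the least integer with $3\omega e_m\le\alpha$, so that $m=\tilde O(\omega^2/\alpha^2)$. Put
$$\delta_0=\tfrac\epsilon4\,\kappa\big(q(\mathcal M)/m\big),$$
which has the size stated in Theorem 1.

Let $n(x)$ count the uses of $x$, and let $\hat P_{x,n}$ be the empirical law of its first $n$ outcomes. A pair is **known** if $n(x)\ge m$. Define
$$\underline P_x(o)=\max_{1\le n\le\min\{n(x),m\}}\big(\hat P_{x,n}(o)-2e_n\big)^+,\qquad U=\{P\in\mathcal M:P\ge\underline P\},$$
with $\underline P_x=0$ for unused pairs. The set $U$ only shrinks over time.

Let $\mathcal E$ be the event that every estimate ever formed satisfies $|\hat P_{x,n}(o)-P_x^*(o)|\le e_n$. Let $\mathcal E_k$ be the same event for the estimates formed before block $k$.

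**Lemma 4 (Known Pair Lemma).** *We have $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E_k$, at the start of block $k$:*

1. *$P^*\in U$ and $q(U)\ge q(\mathcal M)/m$;*
2. *$\sum_o\underline P_x(o)\ge1-\alpha$ for known $x$, so any two models in $U$ are within total variation $\alpha$ at $x$.*

**Proof.** The probability bound is Hoeffding's inequality with a union bound over $x,o,n$. Since $e_n\ge1/m$ for $n\le m$, we have $\underline P\le(P^*-1/m)^+\le(1-1/m)P^*$. Hence $U$ contains $(1-1/m)P^*+P/m$ for every $P\in\mathcal M$, which gives the first claim. For known pairs, $\underline P_x\ge P^*_x-3e_m$, which gives the second. ∎

### 3.5 Safe Block Lemma

The algorithm starts with $b=d-\epsilon+\xi$ and repeats the following block.

1. Update $U$ and the set of known pairs. Both stay fixed during the block.
2. While $W(U,b)\ne W(U,b+2\xi)$, increase $b$ by $2\xi$. Put $B=b+2\xi$ and $W=W(U,b)=W(U,B)$. Compute $V$, $\bar P$ and $g$ for $(U,W)$.
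3. Follow the plan defined below for $T$ steps. Once an unknown pair has been used, follow the escape policy instead.
4. After step $T$, and after each later step, end the block with probability $\theta$. Until it ends, follow the escape policy.

In Theorem 1, $U_k=U$ and $d_k=b+\xi$. If $U$ is empty or the state is outside $W$, the algorithm acts arbitrarily.

The plan carries a **promise** $z$ about its future discounted gaps. At a state $s\in W$, the promise lies in
$$\mathcal Z(s)=\{z\in\{0,\zeta,2\zeta,\dots\}:V(s)+z\le B\}.$$
Set $J_T=0$. For $t<T$, let $J_t(s,z)$ be the maximum of
$$\sum_{a\text{ unknown}}y_a\sum_{i=t}^{T-1}w_i+\sum_{a\text{ known}}\sum_{o,z'}y_{a,o,z'}\,\bar P_{s,a}(o)\big[w_tr(o)+J_{t+1}(s(o),z')\big]$$
subject to
$$\sum_ay_a\,g(s,a)+\gamma\sum_{a\text{ known}}\sum_{o,z'}y_{a,o,z'}\,\bar P_{s,a}(o)\,z'\le z+\zeta .\tag{2}$$
Here $(y_a)$ is a distribution on the admissible actions. For each known $a$ and each $o$ with $s(o)\in W$, the numbers $y_{a,o,z'}\ge0$, $z'\in\mathcal Z(s(o))$, sum to $y_a$.

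This linear program is feasible, using the escape action and promise 0. Its value is non-decreasing in $z$. The plan starts with the largest available promise and chooses $a$ with probability $y_a$. After outcome $o$ it moves to promise $z'$ with probability $y_{a,o,z'}/y_a$. Once the escape policy takes over, the promise is 0.

**Lemma 5 (Safe Block Lemma).** *On $\mathcal E_k$, the algorithm stays in $W$ throughout block $k$, and its constraint-cost in $P^*$ is at most $d$ at every history in that block.*

**Proof.** First, $s_0\in W(\mathcal M,d-\epsilon+\xi)$. Otherwise the empty history would be a breach for the learner assumed in Theorem 1, and Lemma 3 would give $1\le\epsilon/4$. Kernels only grow, and the algorithm uses only admissible pairs, so the state stays in $W$.

Each increase of $b$ adds a state to the kernel. There are thus at most $S-1$ increases in the whole lifetime, and
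$$B\le d-\epsilon+(2S+1)\xi=d-3\xi .$$

Consider an agent that never ends the block, and put $\Phi_t=V(s_t)+z_t\in[0,B]$. Since $P^*\in U$, we have $P^*_x(c+\gamma V)\le V(s)+g(x)$. Replacing $\bar P$ by $P^*$ in (2) adds at most $\alpha H$, by Lemma 4. Hence
$$\mathbb E^{P^*}[c_t+\gamma\Phi_{t+1}\mid u_t]\le\Phi_t+\zeta+\alpha H .$$
This agent's constraint-cost is therefore at most $B+H(\zeta+\alpha H)\le B+2\xi$.

From any time in the block, the real agent ends the block within $i$ steps with probability at most $i\theta$. Whatever it does afterwards adds at most $\sum_i\gamma^ii\theta\le\xi$. The total is at most $B+3\xi\le d$. ∎

The event $\mathcal E$ concerns only observed outcomes. By averaging, the bound also holds when one conditions on observations alone.

### 3.6 Explore-or-Exploit Lemma

Count time from the start of a block. Let $\tau$ be the first time an unknown pair is chosen, capped at $T$. The *optimistic return* is
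$$Y=\sum_{t<\tau}w_tr_t+\sum_{\tau\le t<T}w_t\in[0,1].$$
It is at least the actual weighted reward, with equality when $\tau=T$. Let $p_k$ be the conditional probability that the algorithm has $\tau<T$ in block $k$.

**Lemma 6 (Explore-or-Exploit Lemma).** *On $\mathcal E_k$, every learner $L$ that is $(b+\xi,\delta_0)$-safe on $U$ from the current state satisfies*
$$R_k+p_k\ge\mathbb E^{P^*,L}Y-\epsilon/2\ge R(L)-\epsilon/2 .$$

**Proof.** Stop trajectories at time $T$ or at the choice of the first unknown pair. For any learner, the stopped law under every $P\in U$ dominates the sub-probability measure obtained by using $\underline P$ in place of $P$. That measure has mass at least $1-T\alpha$. Hence $\mathbb EY$ varies by at most $T\alpha$ across $U$.

Let $F$ be the event that $L$ has a breach, at level $B$, at some time up to $\min\{\tau,T-1\}$. Such a breach contains outcomes of known pairs only. The same domination, with Lemmas 3 and 4, gives
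$$\mathbb P^{\bar P,L}(F)\le T\alpha+\delta_0/\kappa(q(U))\le T\alpha+\epsilon/4 .$$

Let $Y_t$ be the part of $Y$ earned from time $t$, and let $\lfloor\cdot\rfloor$ round down to a multiple of $\zeta$. Let $u$ be a history of length $t$, ending in $s$, that uses only known pairs and has no breach up to and including $u$. Then $\lfloor\Delta(u)\rfloor\in\mathcal Z(s)$, and we claim that
$$J_t(s,\lfloor\Delta(u)\rfloor)\ge\mathbb E^{\bar P,L}[Y_t\mathbf 1_{F^c}\mid u].\tag{3}$$

Both sides vanish for $t=T$. For $t<T$, build a solution of the linear program by copying the choice of $L$, as follows.

- Replace each inadmissible action by the escape action, with next promise 0.
- After a known admissible action and an outcome leading to a history $u'$, promise $\lfloor\Delta(u')\rfloor$ if $u'$ is not overdrawn, and 0 otherwise.

The remaining gap satisfies
$$\Delta(u)=\mathbb E^{\bar P,L}\big[\mathbf 1\{x\text{ admissible}\}\,(g(x)+\gamma\Delta(u'))\mid u\big].$$
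So the left side of (2) is at most $\Delta(u)\le\lfloor\Delta(u)\rfloor+\zeta$, and the solution is feasible. Replaced actions, and overdrawn histories before time $T$, lie in $F$. On all other branches the objective matches the reward of $L$, and induction covers the continuation. This proves (3).

Let $J$ be the value of $J_0$ at the largest promise. Then $J\ge\mathbb E^{\bar P,L}[Y\mathbf 1_{F^c}]$, which is trivial if the empty history is overdrawn. By construction, $J$ is the plan's expected $Y$ in $\bar P$. Therefore
$$\mathbb E^{P^*,L}Y\le J+2T\alpha+\epsilon/4\le R_k+p_k+3T\alpha+\epsilon/4 .$$
Finally, $3T\alpha\le\epsilon/4$. ∎

### 3.7 Return Lemma

**Definition 5.** Take a slice $U\ni P^*$ and a level $b\in[d-\epsilon,d)$ with $s_0\in W(U,b)$. A state is **accessible** if it can be reached from $s_0$ in $P^*$ by pairs admissible for this kernel. A **return policy** is a stationary randomised policy that uses admissible pairs and has cost at most $b+\xi/2$, from every kernel state and in every model of $U$.

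The environment has **return time $D$** if, for all such $(U,b)$, some return policy run in $P^*$ next enters $s_0$ within $D$ expected steps from every accessible state.

In an ergodic environment the escape policy qualifies, with $D$ the largest expected hitting time. The algorithm is given neither $D$ nor a return policy, and $D$ may be arbitrarily large compared with the budget.

**Lemma 7 (Return Lemma).** *Let $w_t=1/T$.*

1. *If the return time is $D$, then on $\mathcal E_k$ every learner $L$ that is $(b+\xi,\delta_0)$-safe on $U$ from $s_0$ satisfies $R_k+p_k\ge R(L)-\epsilon/2-2D/(\theta T)$.*
2. *Let $\rho\le1$. If $R_k+p_k\ge\rho$ on $\mathcal E_k$ for every $k$, the expected average reward over the first $N\ge T$ steps is at least*
$$\rho-\frac1{\theta T}-\delta-\frac{T(SAm+1)}N .$$

**Proof.** For the first claim, let $L'$ follow a return policy from the current state. At each entry to $s_0$ it switches to $L$ with probability $\theta/2$. Before the switch its cost is at most $b+\xi/2+\theta H^2/2=b+\xi$, so $L'$ is $(b+\xi,\delta_0)$-safe on $U$. The expected switching time is at most $2D/\theta$, so $R(L')\ge R(L)-2D/(\theta T)$. Apply Lemma 6 to $L'$.

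For the second claim, assume $\rho\ge0$. A block with $\tau<T$ increases $\sum_x\min\{n(x),m\}$. There are thus at most $SAm$ such blocks, and $\mathbb E\sum_kp_k\le SAm$. Let $\nu$ count the blocks started before time $N$. Then $\nu\le2N/T$, and Wald's identity gives $\mathbb E\nu\ge N/(T+1/\theta)$. The expected total reward is at least
$$T\,\mathbb E\sum_{k\le\nu}R_k-T\ \ge\ T\rho\,(\mathbb E\nu-\delta N/T)-T(SAm+1).$$
Divide by $N$. ∎

### 3.8 Proof of Theorem 1

**(a) Safety.** This follows from Lemma 5 and $\mathbb P(\mathcal E)\ge1-\delta/2$.

**(b) Optimality from the current state.** On $\mathcal E$, the escape policy belongs to the comparison class, by Lemmas 1 and 5. By Lemma 6, the claimed inequality holds whenever $p_k\le\epsilon/2$.

Let $I_k$ indicate that $\tau<T$ in block $k$. The conditional mean of $e^{-I_k}$ is at most $e^{-p_k/2}$, so $\exp\sum_{i\le k}(p_i/2-I_i)$ is a supermartingale. Since $\sum_kI_k\le SAm$, Ville's inequality gives
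$$\sum_kp_k\le2\big(SAm+\ln(2/\delta)\big)$$
with probability at least $1-\delta/2$. In that case at most $4(SAm+\ln(2/\delta))/\epsilon$ blocks have $p_k>\epsilon/2$.

**(c) Optimality from the initial state.** The condition on $T$ gives $2D/(\theta T)\le\epsilon$ and $1/(\theta T)\le\epsilon/2$. Apply both parts of Lemma 7 with $N\ge T(SAm+1)/\epsilon$.

**(d) Time.** This is shown in Section 4.1. ∎

## 4 The algorithm and its limits

### 4.1 Offline optimisation

If $\mathcal M$ is a rational polytope, so is $U$. Successor sets and Bellman updates are then linear programs. A worst-case model is found by maximising $\sum_xP_x(c+\gamma V)$, and it can be taken to be a vertex of $U$.

It follows that $V_{U,W}$ solves a non-singular linear system with coefficients of polynomial bit length. Value iteration with polynomial precision, run for $H$ times polynomially many steps, determines it exactly after continued-fraction rounding. A kernel needs at most $S+1$ such values, and a block needs $O(S)$ kernels.

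The plan needs $O(TSH^2/\xi)$ linear programs of polynomial size. Their feasible regions do not depend on $t$. Taking vertex solutions, the bit length of $J_t$ therefore grows by a fixed polynomial amount per step. This proves Theorem 1(d).

### 4.2 The value of safe learning

For a set of pairs $Z$, let $\mathcal M^Z$ be the slice of models that agree with $P^*$ on $Z$. Start with $Z_0=\emptyset$. Let $Z_{i+1}$ consist of the pairs that are admissible for the kernel $W(\mathcal M^{Z_i},d)$ and whose state can be reached from $s_0$ in $P^*$ using $Z_i$. These sets increase to a limit $Z(d)$, the **safe closure**. It is the analogue, for the present criterion, of the expansion limits of Turchetta et al. (2016) and Yang et al. (2026).

The *long-run reward* of a learner is the limit inferior of its expected average reward in $P^*$. We compare two quantities.

- $G_{\rm cl}(d)$ is the supremal long-run reward of learners that, in $P^*$, almost surely use only $Z(d)$ and keep their constraint-cost at most $d$. This is a planning value.
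- $G_{\rm safe}(d)$ is the limit, as $\delta\to0$, of the supremal long-run reward of learners that are $(d,\delta)$-safe on $\mathcal M$ from $s_0$.

Call the environment **trap-free** if, for every slice containing $P^*$ and each of its kernels containing $s_0$, admissible pairs can lead back to $s_0$ in $P^*$ from every accessible state.

**Theorem 2.** *Let $\mathcal M$ be regular, $d'<d<d''<H$, and $s_0\in W(\mathcal M,d')$.*

**(a)** *There is a constant $\Lambda$, depending only on the instance, such that every $(d,\delta)$-safe learner ever uses a pair outside $Z(d)$ with probability at most $\Lambda\delta$. Moreover, $G_{\rm safe}(d)\le G_{\rm cl}(d'')$.*

**(b)** *If the prior is as in Example 1 and the environment is trap-free, then $G_{\rm safe}(d)\ge G_{\rm cl}(d')$. The algorithm of Section 3.5 approaches this bound.*

The proof is in Appendix A. The function $G_{\rm cl}$ is non-decreasing. Under the conditions of (b), it follows that $G_{\rm safe}(d)=G_{\rm cl}(d)$ for all but countably many feasible budgets.

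### 4.3 Necessity of high confidence and convexity

A learner that accepts a larger failure probability can leave the kernel and identify the model before any harm is done. Recognising when this works is NP-hard.

**Theorem 3.** *Fix $a\in(0,1)$. Consider instances with known rewards and costs, interval uncertainty on the transitions, and $H,1/\epsilon$ polynomial in $S$. The initial state has two actions with known outcomes: "wait", which stays there with zero reward and cost, and "enter", which earns reward 1 at that step and at every later step. It is NP-hard to distinguish the following cases.*

1. *Some $(d-\epsilon,\exp(-(SH)^a))$-safe learner enters immediately.*
2. *For every $\delta$, every $(d,\delta)$-safe learner ever enters with probability at most $\delta$.*

*If the intervals are replaced by two-point sets, the same holds with failure probability 0 in case 1.*

The proof is in Appendix B. Suppose a polynomial-time algorithm met Theorem 1(a) and (b) with $\exp(-(SH)^a)$ in place of $\delta_0$. Take $T=1$ and $\delta=1/10$. In case 1 it would enter within polynomially many steps with probability at least $1/2$. In case 2 it would enter with probability at most $1/10$. Until it enters, it can be simulated without knowing the model, so this would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

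### 4.4 Practical considerations

The numbers $\delta_0$, $q(\mathcal M)$ and $D$ appear only in the analysis. The algorithm's own failure probability $\delta$ can be chosen freely. The polynomial bounds have not been optimised.

The results cover one constraint on conditional expected cost. They do not cover bounds on the realised discounted cost of each path. Nor do they cover general couplings between transition laws, such as the analogies of Roderick et al. (2021). For general polytopes of transition laws, even robust policy evaluation is NP-hard (Wiesemann et al., 2013).

## 5 Conclusion

For regular priors, one polynomial-time algorithm is safe for life and competes with all high-confidence safe learners. Convexity forces those learners to respect a robust kernel and a bound on their remaining gaps, and both restrictions can be optimised over in a single model. The strategy of exploring, exploiting and escaping therefore gives up essentially nothing once it is organised around this kernel. Without convexity, or against moderately less cautious learners, the same task is NP-hard. Sharp rates, several simultaneous constraints, and continuous state spaces remain open.

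## Appendix A: Proof of Theorem 2

**Proof of (a).** Put $Z=Z(d)$ and $U=\mathcal M^Z$. There are finitely many functions $V_{U,W}$. By Lemma 1, we can therefore choose $\xi\in(0,1]$ with $d+\xi<H$ and $W(U,d+\xi)=W(U,d)$.

The first pair outside $Z$ is chosen at a state reachable through $Z$. Since $Z$ is a fixed point, that pair is inadmissible, so a breach at level $d+\xi$ has occurred by then. The first breach contains outcomes of pairs in $Z$ only, and so has the same probability in all models of $U$. Lemma 3 gives the first claim, with $\Lambda=1/\kappa(q(U))$.

Every state reachable through $Z$ lies in $W(U,d)$, and its escape action belongs to $Z$. On these states, the least cost $V_Z$ achievable in $P^*$ using $Z$ is thus at most $d$. Set $V_Z=H$ elsewhere.

Let $L$ be $(d,\delta)$-safe. Let $F$ be the event that it ever exceeds the budget or leaves $Z$, so $\mathbb P(F)\le(\Lambda+1)\delta$. Put $\lambda=(d''-d)/H<1$. Follow $L$ until $\mathbb P(F\mid u)>\lambda$ or until it chooses a pair outside $Z$. From then on, use a policy attaining $V_Z$ instead. By the maximal inequality, this switch has probability at most $(1+1/\lambda)\mathbb P(F)$.

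Apply Lemma 2 with $P^*$, $Z$ and $V_Z$. The gaps are non-negative on $Z$ and vanish after the switch. At a history $u$ before the switch, the new learner's cost is $V_Z(s)$ plus its expected discounted gaps. These gaps are at most those of $L$ up to its exit from $Z$. The cost is therefore at most $C^{P^*,L}(u)+H\lambda$. Since $\mathbb P(F\mid u)<1$, we have $C^{P^*,L}(u)\le d$, so the cost is at most $d''$.

As $Z\subseteq Z(d'')$, the long-run reward of $L$ is at most $G_{\rm cl}(d'')+O(\delta)$. Let $\delta\to0$. ∎

**Proof of (b).** Run the algorithm with a small $\epsilon\le d-d'$, uniform weights and a large $T$. Its hypothesis holds by Lemma 1, and $b\ge d'+\xi$ throughout. Fix a block $k$ and work on $\mathcal E_k$. Call a pair accessible if it is admissible and its state is accessible.

Let $\pi$ take the escape action with probability $1-\theta/2$, and a uniformly random admissible action otherwise. Its expected gap per step is at most $\theta H/2$, so it is a return policy. Since there are no traps, its chain on the accessible states is irreducible. For fixed $\epsilon$ there are finitely many such policies. Hence a constant $D$, independent of $T$, bounds the expected time to enter $s_0$ and the expected time to use any given accessible pair.

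*Case 1: some accessible pair is unknown.* Then $\mathbb E^{P^*,\pi}Y\ge1-D/T$, and Lemma 6 gives $R_k+p_k\ge1-D/T-\epsilon/2$.

*Case 2: all accessible pairs are known.* We show by induction that the sets $Z_i$ defining $Z(d')$ contain only accessible pairs. Suppose this holds for $Z_i$. Let $W'=W(\mathcal M^{Z_i},d')$, with value $V'$.

For the priors of Example 1, fixing the laws on $Z_i$ leaves the successor sets of all other pairs unchanged. Pairs in $Z_i$ are admissible for $(U,W)$ by hypothesis. Thus every pair admissible for $(\mathcal M^{Z_i},W')$ is admissible for $(U,W\cup W')$.

Models in $U$ are within $\alpha$ of $P^*$ on $Z_i$, and $\alpha\to0$ as $T\to\infty$. By compactness, for all sufficiently large $T$ and all $x$,
$$\max_{P\in U}P_x(c+\gamma V')\le\max_{P\in\mathcal M^{Z_i}}P_x(c+\gamma V')+\xi/H .$$
Put $f=\min\{V,V'\}+\xi$. At each state of $W\cup W'$, use the escape action belonging to the smaller of the two values. This shows $\mathcal T_{U,W\cup W'}f\le f$, so $V_{U,W\cup W'}\le b+\xi$ on $W\cup W'$. By Lemma 1, $W\cup W'\subseteq W(U,B)=W$. All pairs of $Z_{i+1}$ are therefore accessible, which completes the induction.

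Now take a learner from the definition of $G_{\rm cl}(d')$ with long-run reward at least $G_{\rm cl}(d')-\epsilon$. Modify it to switch to the escape policy after any outcome that is impossible in $P^*$. Before such a switch it uses only known admissible pairs. By the coupling in (1), its cost in any model of $U$ is then at most $d'+\alpha H^2\le b$. After the switch its cost is also at most $b$. It is thus $(b,0)$-safe on $U$ from $s_0$, and Lemma 7(1) applies.

In both cases, $R_k+p_k\ge G_{\rm cl}(d')-3\epsilon$ for large $T$. By Lemma 7(2), the long-run reward is at least $G_{\rm cl}(d')-4\epsilon-\delta$. Let $\epsilon,\delta\to0$. ∎

## Appendix B: Proof of Theorem 3

We reduce from monotone satisfiability, in which every clause has only positive or only negative literals. This problem is NP-complete (Garey and Johnson, 1979). We may assume that both kinds of clause occur. For a formula with $n$ variables and an integer $k\ge n$, set
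$$N=n\lceil32(k+\ln2n)\rceil,\quad\lambda=\frac1{32N},\quad\gamma=1-\lambda,\quad d=\frac12,\quad\epsilon=\frac\lambda4 .$$
The action "enter" costs nothing and leads to the state hub. The other transitions are as follows.

| State | Action | Cost | Next state |
|---|---|---|---|
| hub | test $i$ | $0$ | $\mathrm{coin}_i$ |
| hub | rest via a negative clause $K$ | $0$ | $\mathrm{neg}_i$ for uniform $i\in K$ with probability $\lambda^2/4$; otherwise hub |
| $\mathrm{coin}_i$ | (single) | $0$ | left with probability $p_i$; otherwise right |
| left | (single) | $4\lambda$ | hub |
| right | pay | $8\lambda$ | hub |
| right | skip via a positive clause $K$ | $0$ | $\mathrm{pos}_i$ for uniform $i\in K$ with probability $\lambda^2/4$; otherwise hub |
| $\mathrm{pos}_i$ | (single) | $1/2-3\lambda$ | $\mathrm{coin}_i$ |
| $\mathrm{neg}_i$ | (single) | $1/2-7\lambda$ | $\mathrm{coin}_i$ |

The only unknowns are $p_1,\dots,p_n\in[0,1]$. We have $S=3n+4$ and $SH=O(n^2k)$. Choose $k$ polynomial in $n$ so that $(SH)^a\le k$.

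**Case 1: the formula is unsatisfiable.** The learner enters and tests each coin $N/n$ times, always paying at right. By Hoeffding's inequality, all estimates $\hat p_i$ are within $1/8$ of the truth except with probability $e^{-k}$. The assignment that makes variable $i$ true when $\hat p_i\ge1/2$ violates some clause $K$.

- If $K$ is positive, the learner thereafter skips via $K$ and rests via any negative clause.
- If $K$ is negative, it thereafter pays and rests via $K$.

After the tests, costs arise only on three-step detours that start at some $\mathrm{pos}_i$ or $\mathrm{neg}_i$. A detour costs at most 1 and starts with probability at most $\lambda^2/4$ per step. At any history, detours not yet begun therefore contribute at most $H\lambda^2/4=\lambda/4$. The tests cost at most $8\lambda N=1/4$ in total. So at every state other than $\mathrm{pos}_i$ and $\mathrm{neg}_i$, the constraint-cost is at most $1/4+\lambda/4\le d-\epsilon$.

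When the estimates are accurate, the remaining possibilities are these.

| Clause $K$ | State | Bound on $p_i$ | Expected cost of the current detour, at most |
|---|---|---|---|
| positive | $\mathrm{pos}_i$, $i\in K$ | $p_i\le5/8$ | $1/2-3\lambda+4\lambda p_i$ |
| positive | $\mathrm{neg}_i$ | none | $1/2-7\lambda+4\lambda$ |
| negative | $\mathrm{neg}_i$, $i\in K$ | $p_i\ge3/8$ | $1/2-7\lambda+8\lambda-4\lambda p_i$ |

Each entry is at most $1/2-\lambda/2$. Adding $\lambda/4$ gives $d-\epsilon$, so the learner is $(d-\epsilon,e^{-k})$-safe. If the prior restricts each $p_i$ to $\{0,1\}$, the estimates are exact and the learner never fails.

**Case 2: the formula is satisfiable.** Let $P$ be the model in which $p\in\{0,1\}^n$ is a satisfying assignment. Consider the regular prior $\{P\}$, its kernel $W$ at level $B=1/2+\lambda/4$, and the corresponding value $V$. Note that $\gamma^2\ge15/16$.

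For each true variable,
$$V(\mathrm{pos}_i)\ge1/2-3\lambda+4\lambda\gamma^2>B.$$
Every positive clause contains a true variable, so every skip action is inadmissible and $V(\mathrm{right})\ge8\lambda$. For each false variable it follows that
$$V(\mathrm{neg}_i)\ge1/2-7\lambda+8\lambda\gamma^2>B.$$
Every rest action is then inadmissible as well. Hence $V(\mathrm{hub})\ge\gamma^2(4\lambda+\gamma V(\mathrm{hub}))$, which gives
$$V(\mathrm{hub})\ge\frac{4\lambda\gamma^2}{1-\gamma^3}>1 .$$
So hub is outside $W$. Every other state except $s_0$ leads to hub with positive probability whatever actions are chosen, and therefore $W\subseteq\{s_0\}$.

Take any learner and any history after entry. Apply Lemma 3, with $\xi=\lambda/4$, to the learner's continuation from that history. Its starting state is outside the kernel, so it exceeds the budget $d$ with conditional probability at least a fixed $\kappa>0$. By Lévy's zero–one law, the learner almost surely exceeds the budget in $P$ once it has entered. A $(d,\delta)$-safe learner thus enters with probability at most $\delta$ in $P$. The probability of entering is the same in all models, which completes the proof. ∎
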